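\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\q}{\mathsf q}
\title{How many layers does a dense network need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Blanket theory divides a dense spin network into $L$ layers and discards the couplings inside them, at a cost $O(1/L)$ in the pressure for equal layers. Its cavity functional sees the coupling variances only through the sums from each site to each layer. We show that this second reduction can cost far more than the first, however the layers are chosen. The setting is Ising spins with independent centered Gaussian couplings and no external field. For every temperature below the Sherrington--Kirkpatrick critical temperature and every $k$, we construct networks with variances at most one such that, for each partition, another network has the same sums and a pressure lower by $cL^{-2/k}$. Averaging the variances over the best partition causes an error of exactly this order. Thus no power of $L$ is a valid general rate. For dense networks with cavity-field variance at most two, the worst-case number of layers needed for the averaged network to be accurate within $\delta$ lies between $\exp(c\delta^{-1/166})$ and $\exp(C\delta^{-1/2})$.
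\end{abstract}

\tableofcontents

\section{Introduction}
Blanket theory for dense networks~\cite{Franchini} calculates cavity functionals for spin glasses with an arbitrary matrix of coupling variances. The sites are divided into layers, and the error from the couplings inside the layers is bounded by a multiple of $\sum_\ell p_\ell^2$, where $p_\ell$ are the volume fractions. For $L$ equal layers this is $O(1/L)$. The resulting functional contains the total variance from each site to each layer. In the Sherrington--Kirkpatrick (SK) and Boltzmann machine examples of Ref.~\cite{Franchini}, totals between layers are enough. It is natural to ask whether the $O(1/L)$ estimate can be upgraded to an error bound for the whole description, at least when the layers are adapted to the network.

We prove that it cannot, and that no other power of $L$ can replace it. Below the SK critical temperature, there are networks with bounded variances for which the data retained by any $L$ layers leave the pressure undetermined by $cL^{-2/k}$, with $k$ as large as we wish (Theorem~\ref{thm:fixed}). If the cavity fields have bounded variance while the rescaled coupling variances may be as large as $O(\log L)$, the loss is at least an inverse power of $\log L$ (Theorem~\ref{thm:exp}). Both bounds also hold for the error made by averaging the variances over the layers. For that error we prove an upper bound $O((\log L)^{-2})$, valid for all dense networks with bounded cavity variance (Theorem~\ref{thm:upper}).

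The averaged network is a multi-species model. Its pressure is known in the convex case~\cite{BCMT,Panchenko} and, recently, without convexity~\cite{CIM}. Approximation by such models is the usual route to general variance profiles~\cite{JKS}. The weak regularity lemma~\cite{FK} gives accuracy $\delta$ with $\exp(O(\delta^{-2}))$ species, with a constant depending on the largest variance. That lemma is optimal for the cut norm~\cite{CF}, but this gives no lower bound for the pressure. Indeed, balanced multi-species models~\cite{BS,CIM} and vertex-transitive graphs of large degree~\cite{MMP} have the SK pressure, so one layer describes them however far they are from a constant matrix. We know of no earlier lower bound on the number of layers or species needed to approximate the pressure.

Our examples rely on replica symmetry breaking. The order parameter of a site is a function, and we arrange for a few groups of sites to have linearly independent order parameters. A weakly coupled site then distinguishes all the ways of distributing its variance among these groups, and the layers must resolve this high-dimensional choice. Section~\ref{sec:model} states the results and Section~\ref{sec:functional} gives the variational formula. Section~\ref{sec:bounds} reduces the lower bounds to linear independence and proves the upper bounds. The two examples in Section~\ref{sec:examples} supply the independence.

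\section{Networks, layers, and retained variances}
\label{sec:model}
We first fix the normalization and recall two properties of the pressure. We then identify the data kept by a partition and state the results.

\subsection{Model and normalization}
A \emph{network} on $V=\{1,\dots,N\}$ is a symmetric matrix $S$ with nonnegative entries. With independent standard Gaussians $g_{ij}$, its pressure is
\begin{equation}
 p(S)=\frac1N\E\log\sum_{\sigma\in\{-1,1\}^V}\exp\sum_{i<j}\sqrt{S_{ij}/N}\,g_{ij}\sigma_i\sigma_j .
\end{equation}
In the notation of Ref.~\cite{Franchini}, $S_{ij}=N(\Gamma_{ij}+\Gamma_{ji})$. Unnormalized variances at most one and normalization $\sqrt N$ correspond to $S_{ij}\le K=2\beta^2$. The SK critical point is $K=1$.

A \emph{family} has one network for each large $N$. It is \emph{dense} if its entries are bounded uniformly in $N$. The \emph{cavity variance} is $\max_iN^{-1}\sum_jS_{ij}$. A \emph{Gram network of dimension $k$} has $S_{ij}=u_i\cdot u_j$ with $u_i\in[0,\infty)^k$. Constants $c,C>0$ are absolute unless stated otherwise, and $o(1)$ refers to $N\to\infty$.

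By Gaussian integration by parts, the derivative of $p$ in the direction $D$ is
\begin{equation}
 \frac1{4N^2}\sum_{i,j}D_{ij}\bigl(1-\E\langle\sigma_i\sigma_j\rangle^2\bigr).
 \label{eq:derivative}
\end{equation}
Hence $\log2+\sum_{i\ne j}S_{ij}/(4N^2)-p(S)$ is nonnegative and nondecreasing in every entry. For $S\equiv1$ it tends to zero, by Ref.~\cite{ALR} and continuity in the temperature. For $K\le1$, the total variance therefore determines the limiting pressure and one layer suffices.

We also use concavity in the variances. The result is from Refs.~\cite{CHI,ALMP}, and we repeat the short argument of Ref.~\cite{ALMP} in the form we need.

\begin{lemma}\label{lem:concave}
Let $H(\sigma)=\sum_{A\subset V}\sqrt{v_A}\,g_A\sigma_A$, where $\sigma_A=\prod_{i\in A}\sigma_i$ and the $g_A$ are independent standard Gaussians. Then $\E\log\sum_\sigma e^{H(\sigma)}$ is concave in $(v_A)$.
\end{lemma}
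\begin{proof}
In the interior of a segment, let $a_A$ be the derivative of $\sqrt{v_A}$. For two replicas set $Y=\sum_Aa_Ag_A(\sigma^1_A-\sigma^2_A)$. Integration by parts shows that the second derivative along the segment is $\frac12\E\langle Y^2-|\nabla_gY|^2\rangle$. Given the replicas, the law of $g$ has a log-concave density with respect to the standard Gaussian measure. This law is invariant under $g_A\mapsto g_A\sigma_A^1\sigma_A^2$, which reverses $Y$. So $Y$ is conditionally centered, and the Brascamp--Lieb inequality~\cite{BL} bounds its conditional second moment by $|\nabla_gY|^2$.
\end{proof}

\subsection{Layer data and results}
For a partition of $V$ into layers $V_\ell$, the \emph{site-to-layer variances} are
\begin{equation}
 d_{i\ell}=\frac1N\sum_{j\in V_\ell}S_{ij}.
 \label{eq:data}
\end{equation}
The functional of Ref.~\cite[Sec.~4.2]{Franchini} depends on the variances only through these numbers, up to terms of order $1/N$. Its terminal function uses the row of the added site, and its correction term uses the sums of $d_{i\ell}$ over $i$ in each layer. The \emph{averaged network} $\bar S$ keeps less: it replaces $S$ on each block $V_\ell\times V_t$ by its mean.

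We say that \emph{$L$ layers lose $\delta$} on a family if, for all large $N$ and every partition into at most $L$ layers, both of the following hold:
\begin{enumerate}
\item[(a)] $p(\bar S)\ge p(S)+\delta$;
\item[(b)] some network $S^*$, with entries at most $\max(1,\max S_{ij})$ and the same numbers~\eqref{eq:data}, has $p(S^*)\le p(S)-\delta$.
\end{enumerate}
The partition may depend on $S$ in any way. By (b), a rule that computes a value from the data~\eqref{eq:data} errs by at least $\delta/2$ on one of the two networks. This includes minimizing the functional or selecting one of its stationary points.

\begin{theorem}[Fixed temperature]\label{thm:fixed}
Let $K>1$ and $k\ge1$. There are $c(k,K)>0$ and a family of Gram networks of dimension $k$, with entries at most $K$, on which $L$ layers lose $c(k,K)L^{-2/k}$ for every $L\ge1$.

Conversely, for every family of Gram networks of dimension $k$ with entries at most $K$, every $L$, and all large $N$, some partition into at most $L$ layers satisfies $|p(\bar S)-p(S)|\le C(k,K)L^{-2/k}$.
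\end{theorem}

\begin{theorem}[Bounded cavity variance]\label{thm:exp}
For every $L\ge2$ there is a family with cavity variance at most $2$ and entries at most $2\lceil\log_2L\rceil$ on which $L$ layers lose $c(\log L)^{-166}$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every dense family with cavity variance at most $B$, every $L\ge2$, and all large $N$, some partition into at most $L$ layers satisfies $|p(\bar S)-p(S)|\le CB(\log L)^{-2}$.
\end{theorem}

Up to entries of total size $O(N)$, the matrix $\bar S$ is the average of $S$ over the permutations that preserve the layers. For dense families, Lemma~\ref{lem:concave} and Eq.~\eqref{eq:derivative} thus give, uniformly in the partition,
\begin{equation}
 p(\bar S)\ge p(S)-o(1).
 \label{eq:jensen}
\end{equation}

\section{Hierarchical fields and the functional}
\label{sec:functional}
The pressure of a Gram network is built from the free energy of one spin in a hierarchical Gaussian field. We collect the standard properties of this function, estimate its response to a change of field, and state the variational formula.

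\subsection{One spin in a hierarchical field}
Let $\M$ be the set of bounded nondecreasing \emph{paths} $Q:[0,1)\to[0,\infty)$, taken right-continuous. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, also for vector-valued paths. Let $\zeta(t)$ be the Lebesgue measure of $\{x:Q(x)\le t\}$. For any $T_1\ge\sup Q$, consider the Parisi equation and its diffusion:
\begin{gather}
 \Phi_t+\tfrac12(\Phi_{hh}+\zeta\Phi_h^2)=0,\qquad \Phi(T_1,h)=\log\cosh h,\\
 dX_t=\zeta(t)\Phi_h(t,X_t)\,dt+dB_t,\qquad X_0=0.
\end{gather}
The following quantities do not depend on $T_1$:
\begin{equation}
 \Psi(Q)=\Phi(0,0)-\tfrac12T_1,\qquad G(t)=\E\Phi_h(t,X_t)^2,\qquad \q[Q]=G\circ Q .
\end{equation}

We use these standard facts~\cite{AC1,JT,CM}. The function $\Phi$ is even in $h$ and satisfies $0\le\Phi_{hh}\le1-\Phi_h^2$. For bounded $T_1$, each $h$-derivative of positive order is bounded uniformly in $\zeta$. The function $G$ depends continuously, in the uniform norm, on $\zeta\in L^1$. Along the diffusion,
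\begin{equation}
 G'=\E\Phi_{hh}^2,\qquad G''=\E\Phi_{hhh}^2-2\zeta\,\E\Phi_{hh}^3\quad\text{a.e.}
 \label{eq:G}
\end{equation}
In particular $\q[Q]\in\M$ and $\q[Q]\le1$. The function $\Psi$ is $\frac12$-Lipschitz for the distance $\|\tilde Q-Q\|_1=\|\tilde\zeta-\zeta\|_1$. Its derivatives along the segments from $\zeta$ to $\tilde\zeta$ and from $Q$ to $\tilde Q$ are, respectively,
\begin{equation}
 \frac12\int(\tilde\zeta-\zeta)G\,dt,\qquad -\frac12(\q[Q],\tilde Q-Q).
 \label{eq:variations}
\end{equation}

\begin{lemma}\label{lem:response}
There is an absolute constant $t_0\in(0,1]$ such that the following hold for $Q,\tilde Q\in\M$ and $D=\tilde Q-Q$.
\begin{enumerate}
\item[(i)] $\|\q[\tilde Q]-\q[Q]\|\le8\|D\|$.
\item[(ii)] If $Q,\tilde Q\le t_0$, then $(\q[\tilde Q]-\q[Q],D)\ge\frac12\|D\|^2$ and
\begin{equation}
 \Psi(\tilde Q)\le\Psi(Q)-\tfrac12(\q[Q],D)-\tfrac18\|D\|^2 .
 \label{eq:strong}
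\end{equation}
\item[(iii)] If $Q\le2$ and $F$ is bounded, then $\theta\mapsto(F,\q[\theta Q])$ is smooth on $[0,1]$, with $n$th derivative bounded by $C_n\|F\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By approximation, assume that $Q,\tilde Q,F$ are step functions with common steps $0=x_0<\dots<x_r<1$. Take a Ruelle cascade $(w_\alpha)$ with exponents $x_1,\dots,x_r$, and an independent centered Gaussian field with $\E z_\alpha z_{\alpha'}=Q(x_{\alpha\wedge\alpha'})$. Give the pair $(s,\alpha)$, $s=\pm1$, a Gibbs weight proportional to $w_\alpha e^{sz_\alpha}$, and write $F_{12}=F(x_{\alpha^1\wedge\alpha^2})$. The cascade representation~\cite{PanchenkoBook,CM} states that
\[
 \E\langle F_{12}\rangle=\int_0^1F,\qquad \E\langle F_{12}s^1s^2\rangle=(F,\q[Q]).
\]
Set $C_{lm}=D_{lm}s^ls^m$. Along $Q+\theta D$, integration by parts gives, for a function $f$ of $n$ replicas,
\[
 \frac d{d\theta}\E\langle f\rangle=\E\Bigl\langle f\Bigl(\sum_{l<m\le n}C_{lm}-n\sum_{l\le n}C_{l,n+1}+\tfrac{n(n+1)}2C_{n+1,n+2}\Bigr)\Bigr\rangle .
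\]
Iterating this identity along the segment from $0$ to $Q$ proves (iii). A single application gives
\[
 \frac d{d\theta}(F,\q[Q+\theta D])=(F,D)-4\E\langle F_{12}D_{13}s^2s^3\rangle+3\E\langle F_{12}D_{34}s^1s^2s^3s^4\rangle ,
\]
and Cauchy--Schwarz proves (i).

For (ii), take $F=D$ and sum over the spins in the last two terms. The denominators are powers of $\sum_\alpha w_\alpha\cosh z_\alpha\ge1$. Each numerator contains at least two factors $\sinh z_\alpha$. Averaging its absolute value first over the field, whose variance is at most $t_0$, bounds both terms by $Ct_0\|D\|^2$. For small $t_0$ the derivative is thus at least $\frac12\|D\|^2$. Integrating once, and then again with~\eqref{eq:variations}, proves (ii).
\end{proof}

\subsection{Pressure of a Gram network}
For a probability measure $\nu$ on $[0,M]^k$ and $\rho\in\M^k$, define
\begin{equation}
 \F_\nu(\rho)=\frac14\|\rho\|^2+\int\Psi(u\cdot\rho)\,\nu(du).
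\end{equation}
The next lemma puts the multi-species Parisi formula in the form we need. Fixed-point relations of this kind are studied in Ref.~\cite{CM}.

\begin{lemma}\label{lem:formula}
The functional $\F_\nu$ attains its minimum on $\M^k$, and every minimizer satisfies
\begin{equation}
 \rho=\int u\,\q[u\cdot\rho]\,\nu(du).
 \label{eq:fixed}
\end{equation}
Uniformly over vectors $u_1,\dots,u_N\in[0,M]^k$, with empirical law $\nu$ and Gram matrix $S$,
\begin{equation}
 p(S)=\log2+\frac1{4N^2}\sum_{i,j}S_{ij}+\min\F_\nu+o(1).
 \label{eq:formula}
\end{equation}
\end{lemma}
\begin{proof}
For any $M'\ge M$, the paths with components at most $M'$ form a compact convex subset of $L^2$. Let $\rho$ minimize $\F_\nu$ there, and let $\rho^*$ be the right side of~\eqref{eq:fixed}. The components of $\rho^*$ are at most $M$, and the derivative of $\F_\nu$ from $\rho$ towards $\rho^*$ is $-\frac12\|\rho-\rho^*\|^2$. Hence $\rho=\rho^*$. Since $M'$ is arbitrary, the first assertion follows.

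Suppose that the $u_i$ take finitely many values, with positive limiting frequencies given by $\nu$. The species matrix is positive semidefinite, so the formula of Refs.~\cite{BCMT,Panchenko} applies. After summation by parts, it states~\eqref{eq:formula} with the minimum replaced by the infimum over $\rho=\int u\,q_u\,\nu(du)$, where $q_u\in\M$ and $q_u\le1$. By~\eqref{eq:fixed}, this restriction does not change the value.

Finally, round the vectors to a grid of mesh $\delta$, or alter a fraction $\delta$ of them. Both sides of~\eqref{eq:formula} change by at most $C(k,M)\delta$, by~\eqref{eq:derivative} and the Lipschitz bound on $\Psi$. Compactness of the set of frequencies on the grid gives the uniform statement.
\end{proof}

\section{Resolution of a partition}
\label{sec:bounds}
We now turn linear independence of the components of $\rho$ into a lower bound for all partitions. We then construct the partitions that give the upper bounds.

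\subsection{Probe sites and lower bounds}
Let $M\ge1$ and $0<\eta,\gamma\le\frac12$. A finitely supported law $\nu_0$ on $[0,M]^k$ is an \emph{$(\eta,\gamma)$-backbone} if the following holds. Whenever $\nu$ is a law on $[0,M]^k$ and $|\nu-\nu_0|$ has total mass at most $3\eta$, every minimizer of $\F_\nu$ satisfies
\begin{equation}
 \|v\cdot\rho\|^2\ge\gamma|v|^2\qquad\text{for all }v\in\mathbb R^k.
 \label{eq:backbone}
\end{equation}

A backbone defines a Gram family as follows. Set $\varepsilon=t_0/(4kM)$. Take $\lceil\eta N\rceil$ \emph{probe} sites, whose vectors lie in $[\varepsilon,2\varepsilon]^k$ and become uniformly distributed there as $N\to\infty$. Give the other sites the atoms of $\nu_0$, in the limiting proportions prescribed by $\nu_0$. Every entry of $S$ that involves a probe is at most $t_0/2$.

\begin{lemma}\label{lem:probes}
On this family, $L$ layers lose $c\,\eta^2\gamma^2k^{-5}M^{-6}L^{-2/k}$ for every $L\ge1$.
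\end{lemma}
\begin{proof}
Fix a partition. A \emph{cell} is the set of probes in one layer. For a probe $i$, let $\bar u_i$ be the mean vector of its cell. For other sites let $\bar u_i=u_i$.

We start with the volume argument of quantization theory~\cite{GL}. The cubes of side $\varepsilon(4L)^{-1/k}$ centered at the cell means cover at most a quarter of $[\varepsilon,2\varepsilon]^k$. Convergence to the uniform law is uniform over boxes. So for large $N$, whatever the partition, these cubes contain at most half of the probes, and
\begin{equation}
 \Delta:=\frac1N\sum_i|u_i-\bar u_i|\ge\frac{\eta\varepsilon}{16}L^{-1/k}.
 \label{eq:quantization}
\end{equation}
Let $\nu$ and $\tilde\nu$ be the empirical laws of $(u_i)$ and $(\bar u_i)$. For large $N$, Eq.~\eqref{eq:backbone} applies to both.

\emph{Property (a).} Let $\tilde S_{ij}=\bar u_i\cdot\bar u_j$. Its averaged network is $\bar S$, so $p(\bar S)\ge p(\tilde S)-o(1)$ by~\eqref{eq:jensen}. Let $\tilde\rho$ minimize $\F_{\tilde\nu}$. Its components are at most $M$, so the probe fields $u_i\cdot\tilde\rho$ and $\bar u_i\cdot\tilde\rho$ are at most $t_0$. Apply~\eqref{eq:strong} to these two fields. The linear terms cancel within each cell, which leaves
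\[
 \F_\nu(\tilde\rho)\le\F_{\tilde\nu}(\tilde\rho)-\frac1{8N}\sum_i\|(u_i-\bar u_i)\cdot\tilde\rho\|^2\le\min\F_{\tilde\nu}-\frac{\gamma\Delta^2}8 .
\]
The matrices $S$ and $\tilde S$ have the same total sum. Lemma~\ref{lem:formula} therefore gives
\begin{equation}
 p(\bar S)\ge p(S)+\gamma\Delta^2/8-o(1).
 \label{eq:gap-a}
\end{equation}

\emph{Property (b).} For a probe $i$ in the cell $A$, set
\[
 y_i=\frac{\varepsilon}{|A|}\sum_{j\in A}\frac{u_i-u_j}{|u_i-u_j|},
\]
omitting terms with $u_i=u_j$. For other sites set $y_i=0$. Define $S^*_{ij}=S_{ij}+y_i\cdot y_j$. The $y_j$ sum to zero in each layer, so $S^*$ and $S$ have the same data~\eqref{eq:data}. Since $|y_i|\le\varepsilon$, the matrix $S^*$ is the Gram matrix of the vectors
\[
 u_i^*=2^{-1/2}(u_i+y_i,\ u_i-y_i)\in[0,M]^{2k}.
\]
Its entries involving a probe are at most $t_0$, and the others are unchanged. Let $\nu^*$ be the empirical law of $(u_i^*)$.

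Let $\rho$ minimize $\F_\nu$, and put
\[
 q_i=\q[u_i\cdot\rho],\qquad \pi=\frac1N\sum_iy_iq_i,\qquad \rho^*=\frac1N\sum_iu_i^*q_i\in\M^{2k}.
\]
By~\eqref{eq:fixed}, $\rho^*=2^{-1/2}(\rho+\pi,\rho-\pi)$. Thus $\|\rho^*\|^2=\|\rho\|^2+\|\pi\|^2$ and
\[
 u_i^*\cdot\rho^*=u_i\cdot\rho+y_i\cdot\pi=\frac1N\sum_jS^*_{ij}q_j .
\]
Only the probe fields change, and they remain at most $t_0$. By~\eqref{eq:strong},
\[
 \F_{\nu^*}(\rho^*)\le\F_\nu(\rho)+\frac14\|\pi\|^2-\frac1{2N}\sum_i(q_i,y_i\cdot\pi)=\min\F_\nu-\frac14\|\pi\|^2 .
\]
To bound $\pi$ from below, symmetrize in $i,j$ and use Lemma~\ref{lem:response}(ii) with~\eqref{eq:backbone}:
\[
 (\pi,\rho)=\frac{\varepsilon}{2N}\sum_A\frac1{|A|}\sum_{i,j\in A}\frac{(q_i-q_j,(u_i-u_j)\cdot\rho)}{|u_i-u_j|}
 \ge\frac{\varepsilon\gamma}{4N}\sum_A\frac1{|A|}\sum_{i,j\in A}|u_i-u_j|\ge\frac{\varepsilon\gamma\Delta}4 .
\]
Since $\|\rho\|^2\le kM^2$, Lemma~\ref{lem:formula} gives
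\begin{equation}
 p(S^*)\le p(S)-\frac{\varepsilon^2\gamma^2\Delta^2}{64kM^2}+o(1).
 \label{eq:gap-b}
\end{equation}
All error terms are uniform in the partition. Substituting~\eqref{eq:quantization} and the value of $\varepsilon$ in~\eqref{eq:gap-a} and~\eqref{eq:gap-b} completes the proof.
\end{proof}

\subsection{Adapted layers and upper bounds}
By~\eqref{eq:jensen}, it is enough to bound $p(\bar S)-p(S)$ from above.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
The vectors lie in $[0,\sqrt K]^k$. Divide this cube into $\lfloor L^{1/k}\rfloor^k$ equal subcubes and assign the sites to layers accordingly. Then $\bar S$ is the Gram matrix of the layer means $\bar u_i$. Use a minimizer $\rho$ for $S$ as a trial path for $\bar S$, and expand $\Psi$ around $\bar u_i\cdot\rho$. The linear terms cancel within each layer, and Lemma~\ref{lem:response}(i) gives
\[
 p(\bar S)-p(S)\le\frac2N\sum_i\|(u_i-\bar u_i)\cdot\rho\|^2+o(1)\le C(k,K)L^{-2/k}.\qedhere
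\]
\end{proof}

For general networks we use the synchronization theorem~\cite[Secs.~3--4]{Panchenko}, which does not require convexity. Consider a multi-species model with positive limiting proportions. One can add an independent Gaussian Hamiltonian of the form in Lemma~\ref{lem:concave}, with variance $o(N)$ and law invariant under permutations within species, so that the following holds. Along a subsequence, the species overlaps of two replicas converge jointly in law to $(q_s(U))_s$, where $U$ is uniform on $[0,1)$, $q_s\in\M$, and $q_s\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to find the partitions along a subsequence of any given sequence of volumes. Fix $\delta>0$. The weak regularity lemma~\cite{FK} gives an equipartition into a bounded number of species and a block-constant network $\hat S$ with
\begin{equation}
 \Bigl|\sum_{i,j}(S_{ij}-\hat S_{ij})x_ix_j\Bigr|\le\delta N^2\qquad\text{for all }x\in[-1,1]^N .
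 \label{eq:cut}
\end{equation}
Starting from $\delta/2$ and passing to a subsequence, we may assume that the number of species and the block values do not depend on $N$. By~\eqref{eq:derivative}, $|p(S)-p(\hat S)|\le\delta/2$.

Add the synchronizing perturbation to $\hat S$. The same perturbation changes the pressure of any network by $o(1)$. Let $q_i$ be the limiting path of the species of $i$. By exchangeability, $\E\langle\sigma_i\sigma_j\rangle^2=(q_i,q_j)+o(1)$ uniformly in $i\ne j$. By Lemma~\ref{lem:concave}, the perturbed pressure lies below its tangent plane at $\hat S$. Using~\eqref{eq:derivative} and then~\eqref{eq:cut}, we obtain for every partition
\begin{equation}
 p(\bar S)\le p(S)+\frac1{4N^2}\sum_{i,j}(S_{ij}-\bar S_{ij})(q_i,q_j)+\delta+o(1).
 \label{eq:tangent}
\end{equation}

Put $Q_i=N^{-1}\sum_jS_{ij}q_j$, a path bounded by $B$. The paths bounded by one can be split into at most $e^{C/h}$ classes of $L^2$ diameter at most $h$~\cite[Theorem~2.7.5]{VW}. Take $h=2C/\log L$, and assign the sites to at most $L$ layers according to the classes of $q_i$ and $Q_i/B$. Let bars denote layer means and set $r_i=q_i-\bar q_i$. Since $\sum\bar S_{ij}(q_i,q_j)=\sum S_{ij}(\bar q_i,\bar q_j)$,
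\[
 \frac1{N^2}\sum_{i,j}(S_{ij}-\bar S_{ij})(q_i,q_j)=\frac2N\sum_i(Q_i-\bar Q_i,r_i)-\frac1{N^2}\sum_{i,j}S_{ij}(r_i,r_j)\le3Bh^2 .
\]
Choosing $\delta=Bh^2$ in~\eqref{eq:tangent} proves the theorem.
\end{proof}

\section{Examples}
\label{sec:examples}
It remains to construct backbones. Both examples start from the SK model just below its critical temperature. The first attaches small groups of sites to one such model. The second combines models at many nearby temperatures.

\subsection{Sherrington--Kirkpatrick model near criticality}
For $S\equiv b$, the functional becomes
\[
 \F^b(Q)=\Psi(Q)+\frac{\|Q\|^2}{4b},\qquad Q=\sqrt b\,\rho .
\]
The leading shape of its minimizer near $b=1$ was found by Parisi~\cite{Parisi}. Full replica symmetry breaking was proved near criticality in Ref.~\cite{Zhou} and at all low temperatures in Ref.~\cite{Lopatto}. Like those works, we study gaps in the support through~\eqref{eq:G}. We need a version that tolerates a perturbation of polynomial size.

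\begin{lemma}\label{lem:critical}
Let $b=1+\tau$ with $\tau>0$ sufficiently small. Suppose that $Q\in\M$ satisfies
\begin{equation}
 \F^b(\tilde Q)\ge\F^b(Q)-\tfrac12\tau^8\|\tilde Q-Q\|_1\qquad\text{for all }\tilde Q\in\M .
 \label{eq:almost}
\end{equation}
Then $\sup_x\bigl|Q(x)-\frac12\min(x,\tau)\bigr|\le C\tau^{4/3}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the support of $d\zeta$, let $T=\max\Sigma$, and set $g(t)=G(t)-t/b$.

\emph{Conditions on the support.} By~\eqref{eq:variations}, the derivative of $\F^b$ from $\zeta$ towards $\tilde\zeta$ is $\frac12\int(\tilde\zeta-\zeta)g$. Move the mass of a small neighborhood of $t\in\Sigma$ to any point $t'\ge0$, and let the neighborhood shrink. Then~\eqref{eq:almost} gives
\begin{equation}
 \int_t^{t'}g\le\tau^8|t'-t| .
 \label{eq:move}
\end{equation}
Since $g(0)=0$, it follows that $|g|\le\tau^8$ on $\Sigma\cup\{0\}$. Also $G'\le\E\Phi_{hh}\le1-G$, so $G(t)\le1-e^{-t}$. Thus $T/b\le1-e^{-T}+\tau^8$, which forces $T=O(\tau)$. We may now take $T_1=1$, so that $|g''|\le C$. Choosing $t'=t+\tau^4$ in~\eqref{eq:move} gives $g'\le C\tau^4$ on $\Sigma$.

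\emph{Expansion.} For $t\le T$, the Parisi equation shows that each $h$-derivative of $\Phi$ of positive order is within $O(\tau)$ of that of $\log\cosh h$. By parity,
\[
 \Phi_{hh}=1+O(\tau+h^2),\qquad \Phi_{hhh}=(-2+O(\tau))h+O(|h|^3).
\]
Since $|\Phi_h|\le|h|$, It\^o's formula gives $\E X_t^2=t+O(\tau^2)$ and $\E(X_t^4+X_t^6)=O(\tau^2)$. We substitute in~\eqref{eq:G}, and use $\Phi_{hh}(T,h)=\cosh^{-2}h$, to obtain
\begin{equation}
 g''(t)=4t-2\zeta(t)+O(\tau^2+\tau\zeta(t))\quad(t\le T),\qquad g'(T)=\tau-2T+O(\tau^2).
 \label{eq:expansion}
\end{equation}
As $g'(T)\le C\tau^4$, we have $T\ge\tau/3$.

\emph{Gaps have length $O(\tau^2)$.} Let $(s,s')\subset[0,T]$ be a gap of $\Sigma\cup\{0\}$ of length $l\ge\tau^2$. On it $\zeta$ is constant. Since $s'\in\Sigma$,
\begin{equation}
 \int_s^{s'}(t-s)g''\,dt=lg'(s')-g(s')+g(s)\le Cl^2\tau^2 .
 \label{eq:right}
\end{equation}
If $s=0\notin\Sigma$, then $\zeta=0$ on the gap. The left side is $\frac43l^3+O(l^2\tau^2)$, so $l=O(\tau^2)$. Otherwise $s\in\Sigma$, and also
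\begin{equation}
 \int_s^{s'}(s'-t)g''\,dt=g(s')-g(s)-lg'(s)\ge-Cl^2\tau^2 .
 \label{eq:left}
\end{equation}
Because $g''\le C\tau-\zeta$, Eq.~\eqref{eq:left} forces $\zeta=O(\tau)$ on the gap. Subtracting~\eqref{eq:left} from~\eqref{eq:right} cancels the constant $\zeta$ and leaves $\frac23l^3\le Cl^2\tau^2$. Again $l=O(\tau^2)$.

\emph{The profile.} Within $O(\tau^2)$ of any point of $[0,T]$ there are now two points of $\Sigma\cup\{0\}$ at distance at least $\tau^2$. Between them lies a point where $|g'|\le2\tau^6$. Hence $g'=O(\tau^2)$ on $[0,T]$, and~\eqref{eq:expansion} gives
\[
 T=\tau/2+O(\tau^2),\qquad \int_0^T\zeta=O(\tau^2).
\]
Set $\omega=\tau^{4/3}$. Since $\zeta$ is monotone, both $\zeta$ and $g''$ are $O(\tau^{2/3})$ on $[0,T-\omega]$. The preceding argument then improves to $g'=O(\tau^{8/3})$ on $[0,T-2\omega]$. By~\eqref{eq:expansion}, the mean of $\zeta(t)-2t$ over any subinterval of length $\omega$ is $O(\omega)$. Monotonicity yields $\zeta(t)=2t+O(\omega)$ on $[0,T-3\omega]$. Inverting this relation and using $Q\le T$ proves the lemma.
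\end{proof}

\subsection{One glassy component at fixed temperature}
By~\eqref{eq:fixed}, a minimizer of $\F^b$ is $b$ times the quantile function of a Parisi measure. It is therefore unique~\cite{AC2}. We denote it by $Q_\tau$, where $b=1+\tau$. A spin coupled to this system with relative variance $s$ has order parameter $\q[sQ_\tau]$. We show that varying $s$ produces many independent functions.

\begin{lemma}\label{lem:span}
For each $k$ and all sufficiently small $\tau$, the paths $\q[sQ_\tau]$, $0<s\le1$, span a space of dimension at least $k$.
\end{lemma}
\begin{proof}
Suppose that this fails along a sequence $\tau\to0$. Put $R_\tau=2Q_\tau/\tau$, which is at most $2$ by Lemma~\ref{lem:critical}. There are polynomials $F_\tau(y)=\sum_{j=1}^kc_jy^{2j-1}$, with $|c|=1$, such that
\[
 \varphi_\tau(\theta)=\int_0^1F_\tau(y)\,\q[\theta R_\tau](\tau y)\,dy
\]
vanishes for $0\le\theta\le\tau/2$. By Lemma~\ref{lem:response}(iii), each derivative of $\varphi_\tau$ is bounded on $[0,1]$ uniformly in $\tau$. Along a subsequence, $F_\tau\to F\ne0$ and $\varphi_\tau\to\varphi$ with all derivatives. Every derivative of $\varphi$ vanishes at zero.

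By Lemma~\ref{lem:critical}, $R_\tau\to1$ in $L^1$ and $R_\tau(\tau y)\to y$ for $0\le y\le1$. By continuity of $G$, the quantity $\q[\theta R_\tau](\tau y)$ tends to $G(\theta y)$, computed for the constant path $\theta$. This equals $\E[\tanh(\sqrt\theta z)\tanh(\sqrt\theta z')]$, where $z,z'$ are standard Gaussians with correlation $y$. The Hermite expansion gives
\[
 \varphi(\theta)=\sum_{n\ \mathrm{odd}}a_n(\theta)\int_0^1F(y)y^n\,dy,\qquad
 a_n(\theta)=\frac{\theta^n}{n!}\bigl(\E\tanh^{(n)}(\sqrt\theta z)\bigr)^2 .
\]
Since $F$ is a nonzero odd polynomial, there is a first odd $n$ for which the integral is nonzero. Parseval's identity gives
\[
 \sum_{m>n}a_m(\theta)\le\theta^{n+1}\E\bigl[\tanh^{(n+1)}(\sqrt\theta z)^2\bigr]=O(\theta^{n+1}).
\]
All odd derivatives of $\tanh$ are nonzero at the origin. Hence $\varphi(\theta)/\theta^n$ has a nonzero limit as $\theta\to0$, a contradiction.
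\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Fix $\tau$ as in Lemma~\ref{lem:span}, with $b=1+\tau<K$. Since $\q[Q_\tau]=Q_\tau/b\ne0$, we can choose $s_1=1$ and $s_2,\dots,s_k\in(0,1]$ so that the paths $\q[s_aQ_\tau]$ are linearly independent. Set $M=\sqrt K$ and
\[
 u^{(1)}=\sqrt b\,e_1,\qquad u^{(a)}=s_a\sqrt b\,e_1+\sqrt{K-b}\,e_a\quad(2\le a\le k).
\]
These vectors form a basis of $\mathbb R^k$, and their scalar products are at most $K$. Let $\nu_0$ give mass $\lambda$ to each $u^{(a)}$ with $a\ge2$, and the remaining mass to $u^{(1)}$.

All minimizers lie in the compact set of paths bounded by $M$. On that set, $\F_\nu$ converges uniformly when $\nu$ converges in total variation. So limits of minimizers are minimizers. As $\lambda\to0$, all minimizers of $\F_{\nu_0}$ therefore approach $(Q_\tau/\sqrt b,0,\dots,0)$. By Lemma~\ref{lem:response}(i), we can fix $\lambda>0$ so that the paths $\q[u^{(a)}\cdot\rho]$ are linearly independent for every minimizer $\rho$. Then~\eqref{eq:fixed} gives
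\[
 v\cdot\rho=\sum_a\nu_0(\{u^{(a)}\})\,(v\cdot u^{(a)})\,\q[u^{(a)}\cdot\rho]\ne0\qquad\text{for }v\ne0 .
\]
The same compactness argument, now for $\nu\to\nu_0$ and $|v|=1$, shows that $\nu_0$ is an $(\eta,\gamma)$-backbone for some $\eta,\gamma>0$. Lemma~\ref{lem:probes} completes the proof.
\end{proof}

\subsection{Glassy components at many temperatures}
The profile in Lemma~\ref{lem:critical} has a corner at $x=\tau$. Profiles with corners at different points are linearly independent, with polynomial bounds in their number. This is the source of the exponential lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $k=\lceil\log_2L\rceil$ and $\theta=c_0k^{-7}$, with $c_0$ a small absolute constant. Set
\[
 b_a=1+a\theta,\qquad M=\sqrt{2k},\qquad \eta=\frac{\theta^8}{5k}.
\]
Let $\nu_0$ be uniform on the vectors $\sqrt{kb_a}\,e_a$, $1\le a\le k$. It describes $k$ independent SK models: with $Q_a=\sqrt{kb_a}\,\rho_a$,
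\[
 k\,\F_{\nu_0}(\rho)=\sum_a\F^{b_a}(Q_a).
\]
Suppose that $\nu$ is a law on $[0,M]^k$ and $|\nu-\nu_0|$ has mass at most $3\eta$. As a function of $Q_a\in L^1$, the difference $k(\F_\nu-\F_{\nu_0})$ has Lipschitz constant at most $3\eta k/\sqrt2\le\theta^8/2$. Hence, at any minimizer of $\F_\nu$, each $Q_a$ satisfies~\eqref{eq:almost} with $\tau=a\theta$. Lemma~\ref{lem:critical} gives
\begin{equation}
 Q_a(x)=\tfrac12\min(x,a\theta)+O\bigl((k\theta)^{4/3}\bigr).
 \label{eq:corners}
\end{equation}

For $z\in\mathbb R^k$, the function $f(y)=\sum_az_a\min(y,a)$ is affine between integers, and $z_a=2f(a)-f(a-1)-f(a+1)$. Therefore
\[
 |z|^2\le16\sum_{j=0}^{k+1}f(j)^2\le96\int_0^{k+1}f^2 .
\]
Restricting~\eqref{eq:corners} to $0\le x\le(k+1)\theta$, we find for small $c_0$
\[
 \Bigl\|\sum_az_aQ_a\Bigr\|\ge\Bigl(\frac1{20}-Ck^{7/3}\theta^{1/3}\Bigr)\theta^{3/2}|z|\ge\frac{\theta^{3/2}}{40}|z| .
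\]
Taking $z_a=v_a/\sqrt{kb_a}$ proves~\eqref{eq:backbone} with $\gamma=\theta^3/(3200k)$.

Thus $\nu_0$ is a backbone with $\eta\ge ck^{-57}$ and $\gamma\ge ck^{-22}$. Since $L^{-2/k}\ge\frac14$, Lemma~\ref{lem:probes} gives a loss of at least $ck^{-114-44-5-3}=ck^{-166}$. The entries of the network are at most $2k$. Its cavity variance is at most $b_k+\eta+o(1)\le2$.
\end{proof}

\section{Conclusions}
The couplings inside equal layers cost $O(1/L)$, but this estimate does not extend to a description that retains only site-to-layer variances. With unnormalized variances at most one, a single layer determines the limiting pressure at and above the SK critical temperature. At every lower temperature, no power of $L$ bounds the loss over all such networks, even for the best partition. Gram networks of dimension three already lose more than $O(1/L)$.

For dense networks with cavity variance at most two, Theorems~\ref{thm:exp} and~\ref{thm:upper} place the worst-case number of layers needed by the averaged network, at small accuracy $\delta$, between $\exp(c\delta^{-1/166})$ and $\exp(C\delta^{-1/2})$. All our examples are positive semidefinite, so the obstruction is present even in convex models.

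We have not optimized the exponent $166$, and the true exponent remains open. Our upper bounds concern the averaged network. They do not control the whole range of pressures compatible with given site-to-layer variances. The exact worst-case rate at fixed $K>1$ is also open: it is slower than every power of $1/L$ and at most $O((\log L)^{-2})$.

\end{document}
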